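# Exact conic formulations of fractional quadratic problems from a single limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amaral, Bomze and Júdice showed that minimizing a ratio of two quadratic functions over a nonempty polytope in standard form, with a denominator positive on that polytope, is equivalent to a completely positive program. We give a short proof under the same assumptions. It combines weak duality with one convergent subsequence of unit vectors, and uses neither a convex hull description nor a strong duality theorem. The same subsequence produces a minimizer, and shows that the copositive dual is strictly feasible with no duality gap.

## 1 Introduction

Many nonconvex quadratic problems can be written exactly as linear problems over the completely positive cone. Basic examples are quadratic optimization over the simplex [5] and mixed-binary quadratic optimization [6]. Preisig [16] used copositivity for ratios of quadratic forms on the simplex. Amaral, Bomze and Júdice [1] treated the Constrained Fractional Quadratic Problem (CFQP), where a ratio of quadratic functions with positive denominator is minimized over a polytope in standard form. Their main result, [1, Theorem 1], is an exact completely positive formulation with an optimal solution of rank one. Their Theorem 2 adds strict feasibility of the dual and a zero duality gap.

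The proofs of exactness known to us work on the primal side. In [1], a feasible matrix is split into rank-one terms, which are shown to be feasible after rescaling. Kim, Kojima and Toh [14] put this reasoning in geometric form, through faces and convex hulls of nonconvex cones. In that framework, Arima, Kim and Kojima [3, Theorem 2.4] obtain optimal solutions and strong duality from an additional level-set argument and a duality theorem. He, Liu and Tawarmalani [12] transfer convex hull descriptions to fractional problems by a projective transformation. Kılınç-Karzan and Wang [13, Section 6.7] treat ratios over rank-one generated subcones of the semidefinite cone.

Our proof works on the dual side, and its ingredients are classical. The limit argument is the one behind the quadratic penalty method [8] and the Finsler–Debreu lemma [9, 11], of which [1, Lemma 3] is a copositive version. Parametrizing by the value of the ratio is the idea of Dinkelbach [10], and normalizing the denominator goes back to Charnes and Cooper [7]. The closest work in method is on Lagrangian-conic relaxations [2, 4], where a penalty parameter in a copositive program tends to infinity. There the normalizing matrix is copositive, which the denominator of a CFQP need not be. Copositive certificates for polynomials under equality constraints are studied in [15]. The recent report [17] announces a derivation of the Frank–Wolfe existence theorem for quadratic programs from copositive exactness and duality.

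### 1.1 Contributions of the paper

The contribution is a proof; the theorem is that of [1]. That theorem asserts the existence of a minimizer, and the proofs above that establish this do so by a compactness argument, separate from the argument for exactness. We show that one compactness argument, run just above the optimal dual value, is enough for everything. It proves Theorems 1 and 2 of [1] together, with no auxiliary lemma. The convex hull description on which [1] relies then follows as a corollary.

### 1.2 Outline of the paper

Section 2 states the problem, the assumptions and the conic formulations. Section 3 contains the proof and compares it with the earlier ones. Section 4 describes all optimal solutions and shows that the dual optimum need not be attained. Section 5 concludes.

### 1.3 Notation and matrix cones

We use the notation of [1]. The zero vector is $\mathbf o$, the norm is Euclidean, and $S\bullet X=\operatorname{trace}(SX)$ for symmetric matrices $S$ and $X$. A symmetric matrix $S$ of order $d$ is *copositive*, written $S\in\mathcal C_d$, if $\mathbf z^\top S\mathbf z\ge0$ for all $\mathbf z\in\mathbb R^d_+$. It is *strictly copositive* if the inequality is strict for $\mathbf z\ne\mathbf o$; such matrices form the interior of $\mathcal C_d$. The *completely positive* cone $\mathcal C_d^*$ consists of the matrices $YY^\top$, where $Y$ has $d$ rows and nonnegative entries.

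## 2 The fractional problem and its conic formulations

### 2.1 Problem formulation and model assumptions

Let $A$ be an $m\times n$ matrix, $\mathbf a\in\mathbb R^m$, and $\mathcal T=\{\mathbf x\in\mathbb R^n_+:A\mathbf x=\mathbf a\}$. For symmetric $n\times n$ matrices $B$ and $C$, put

$$
p(\mathbf x)=\mathbf x^\top B\mathbf x+2\mathbf b^\top\mathbf x+\beta,\qquad
q(\mathbf x)=\mathbf x^\top C\mathbf x+2\mathbf c^\top\mathbf x+\gamma .
$$

The CFQP is

$$
\psi=\inf\left\{f(\mathbf x)=\frac{q(\mathbf x)}{p(\mathbf x)}:\mathbf x\in\mathcal T\right\}. \tag{1}
$$

Our assumptions are

$$
\mathcal T\neq\emptyset,\qquad \ker A\cap\mathbb R^n_+=\{\mathbf o\},\qquad p>0\ \text{ on }\mathcal T. \tag{2}
$$

The first two say that $\mathcal T$ is a nonempty polytope. Define

$$
\overline A=[-\mathbf a,\,A]^\top[-\mathbf a,\,A],\qquad
\overline B=\begin{bmatrix}\beta&\mathbf b^\top\\ \mathbf b&B\end{bmatrix},\qquad
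\overline C=\begin{bmatrix}\gamma&\mathbf c^\top\\ \mathbf c&C\end{bmatrix}.
$$

For $\mathbf z=[\zeta,\mathbf v^\top]^\top\in\mathbb R^{n+1}$ we have

$$
\mathbf z^\top\overline A\mathbf z=\|A\mathbf v-\zeta\mathbf a\|^2, \tag{3}
$$

and, if $\zeta\neq0$,

$$
\mathbf z^\top\overline B\mathbf z=\zeta^2p(\mathbf v/\zeta),\qquad
\mathbf z^\top\overline C\mathbf z=\zeta^2q(\mathbf v/\zeta). \tag{4}
$$

The model assumptions of [1, (10)] are the first two conditions in (2), together with $\mathbf z^\top\overline B\mathbf z>0$ for all nonzero $\mathbf z\in\mathbb R^{n+1}_+$ with $\overline A\mathbf z=\mathbf o$. Taking $\mathbf z=[1,\mathbf x^\top]^\top$ with $\mathbf x\in\mathcal T$ shows that they imply (2). So every instance covered by [1] is covered here.

### 2.2 Completely positive and copositive formulations

Problems (13), (14) and (17) of [1] are, respectively,

$$
\psi_{\rm R}=\inf\left\{\overline C\bullet X:\ \overline B\bullet X=1,\ \overline A\bullet X=0,\ X\in\mathcal C^*_{n+1},\ \operatorname{rank}X=1,\ X_{11}>0\right\}, \tag{5}
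$$

$$
\psi_{\rm CP}=\inf\left\{\overline C\bullet X:\ \overline B\bullet X=1,\ \overline A\bullet X=0,\ X\in\mathcal C^*_{n+1}\right\}, \tag{6}
$$

$$
\lambda^*=\sup\left\{\lambda:\ \overline C-\lambda\overline B-\mu\overline A\in\mathcal C_{n+1},\ \ \lambda,\mu\in\mathbb R\right\}, \tag{7}
$$

with $\sup\emptyset=-\infty$. A pair $(\lambda,\mu)$ is *strictly feasible* if $\overline C-\lambda\overline B-\mu\overline A$ is strictly copositive. For $\mathbf x\in\mathcal T$ let

$$
Z(\mathbf x)=\frac1{p(\mathbf x)}\begin{bmatrix}1\\ \mathbf x\end{bmatrix}\begin{bmatrix}1\\ \mathbf x\end{bmatrix}^\top .
$$

## 3 Exactness of the formulations

### 3.1 The main theorem

**Theorem 1** *Under the assumptions (2), problem (1) has an optimal solution, problem (7) has a strictly feasible pair, and*

$$
\psi=\psi_{\rm R}=\psi_{\rm CP}=\lambda^*.
$$

*For every optimal solution $\mathbf x^*$ of (1), the matrix $Z(\mathbf x^*)$ is optimal for both (5) and (6).*

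**Proof.** Let $\lambda^\circ$ be the supremum of $\lambda$ over the strictly feasible pairs, possibly $-\infty$. By (3) and (4), each $Z(\mathbf x)$ with $\mathbf x\in\mathcal T$ is feasible for (5), with value $f(\mathbf x)$. If $X=YY^\top$ with $Y$ nonnegative is feasible for (6) and $S=\overline C-\lambda\overline B-\mu\overline A$ is copositive, then $\overline C\bullet X-\lambda=\operatorname{trace}(Y^\top SY)\ge0$. Hence

$$
\lambda^\circ\le\lambda^*\le\psi_{\rm CP}\le\psi_{\rm R}\le\psi<+\infty. \tag{8}
$$

We close this chain by finding $\mathbf x^*\in\mathcal T$ with $f(\mathbf x^*)\le\lambda^\circ$.

Take real numbers $\lambda_k>\lambda^\circ$ with $\lambda_k\to\lambda^\circ$, and put $\rho_k=k(1+|\lambda_k|)$ for $k\ge1$. The pair $(\lambda_k,-\rho_k)$ is not strictly feasible, so some unit vector $\mathbf z_k\in\mathbb R^{n+1}_+$ satisfies

$$
\mathbf z_k^\top\overline C\mathbf z_k+\rho_k\,\mathbf z_k^\top\overline A\mathbf z_k\ \le\ \lambda_k\,\mathbf z_k^\top\overline B\mathbf z_k. \tag{9}
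$$

Along a subsequence, $\mathbf z_k$ converges to a nonnegative unit vector $\mathbf z=[\zeta,\mathbf v^\top]^\top$.

Divide (9) by $\rho_k$. Since $1/\rho_k\to0$ and $\lambda_k/\rho_k\to0$, the limit is $\mathbf z^\top\overline A\mathbf z\le0$, so $A\mathbf v=\zeta\mathbf a$ by (3). If $\zeta=0$, then $\mathbf v$ is a unit vector in $\ker A\cap\mathbb R^n_+$, contrary to (2). Thus $\zeta>0$, the point $\mathbf x^*=\mathbf v/\zeta$ lies in $\mathcal T$, and $\mathbf z^\top\overline B\mathbf z=\zeta^2p(\mathbf x^*)>0$.

Now drop the nonnegative penalty term from (9) and divide by $\mathbf z_k^\top\overline B\mathbf z_k$, which is eventually positive along the subsequence. By (4), the limit is

$$
f(\mathbf x^*)=\frac{\mathbf z^\top\overline C\mathbf z}{\mathbf z^\top\overline B\mathbf z}\le\lambda^\circ .
$$

As $\psi\le f(\mathbf x^*)$, all five values in (8) equal $f(\mathbf x^*)$. So $\mathbf x^*$ is optimal for (1), and $\lambda^\circ$ is finite, which means that a strictly feasible pair exists. For any minimizer $\mathbf x$ of (1), the matrix $Z(\mathbf x)$ is feasible for (5) and (6) with value $\psi$, hence optimal for both. $\square$

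The matrix $Z^*=Z(\mathbf x^*)$ equals $Z^*_{11}[1,(\mathbf x^*)^\top]^\top[1,(\mathbf x^*)^\top]$, which is the form required in [1, Theorem 1]. The statements about (7), with attainment in (6), are [1, Theorem 2].

### 3.2 Comparison with the primal proofs

The table lists what each assertion requires.

| Assertion | Proof in [1] | Proof above |
|---|---|---|
| A minimizer exists | Compactness of $\mathcal T$ and continuity of $f$ | The limit of $\mathbf z_k$ |
| (6) is exact | Convex hull description (Lemma 2), then linearity | The same limit |
| (7) is strictly feasible | Lemma 1, a second compactness argument (Lemma 3), then a perturbation | The same limit |
| No duality gap | The conic strong duality theorem | The same limit |

The only external result used above is the Bolzano–Weierstrass theorem. Complete positivity enters only through the inequality $\operatorname{trace}(Y^\top SY)\ge0$. We never show that the columns of $Y$ satisfy the constraints, rescale them, or form convex weights. These steps, in concrete or abstract form, are the core of [1, 3, 12, 14].

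The primal argument is also elementary, and it can be written briefly if a minimizer is taken for granted and only $\psi=\psi_{\rm CP}$ is wanted. For the full statement of [1, Theorem 1], however, it needs both a compactness argument and the analysis of the rank-one terms. Our proof needs only the former, and gives the dual results with no further step.

## 4 Optimal solutions and dual attainability

Nothing in this section is needed for Theorem 1.

### 4.1 The feasible and optimal sets

Since the assumptions (2) do not involve the numerator, Theorem 1 determines the feasible set of (6). This recovers [1, Lemma 2]. The separation argument is standard; compare [3, Theorem 1.2(iii)].

**Corollary 2** *Under the assumptions (2), the feasible set of (6) is $\operatorname{conv}Z(\mathcal T)$ and that of (5) is $Z(\mathcal T)$. If $\mathcal T^*$ is the set of minimizers of (1), then the optimal sets of (6) and (5) are $\operatorname{conv}Z(\mathcal T^*)$ and $Z(\mathcal T^*)$, respectively.*

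**Proof.** The map $Z$ is continuous on the polytope $\mathcal T$, so $\operatorname{conv}Z(\mathcal T)$ is compact. It lies in the feasible set of (6), which is convex. If a feasible $X$ were outside it, strict separation would give a symmetric $\overline C$ with $\overline C\bullet X<\min_{\mathbf x\in\mathcal T}\overline C\bullet Z(\mathbf x)$. This contradicts Theorem 1 for the numerator defined by $\overline C$.

So every feasible $X$ equals $\sum_i t_iZ(\mathbf x_i)$ with $\mathbf x_i\in\mathcal T$, $t_i>0$ and $\sum_i t_i=1$. Its value is $\sum_i t_if(\mathbf x_i)$, which equals $\psi$ exactly when all $\mathbf x_i$ lie in $\mathcal T^*$. The range of $X$ is spanned by the vectors $[1,\mathbf x_i^\top]^\top$, so $X$ has rank one exactly when the $\mathbf x_i$ coincide. $\square$

### 4.2 The dual optimum need not be attained

Section 3.2 of [1] leaves open whether the supremum in (7) is always attained. It is not, for the familiar reason that a quadratic penalty is inexact.

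**Example.** Let $\mathcal T=\{\mathbf x\in\mathbb R^n_+:\sum_jx_j=1\}$, $p\equiv1$ and $q(\mathbf x)=2\sum_j jx_j$. The assumptions (2), and those of [1], hold, and $\lambda^*=\psi=2$. For $0<t<1$ put $\mathbf z=[1,\,1-t,\,0,\dots,0]^\top$. Then

$$
\mathbf z^\top(\overline C-2\overline B-\mu\overline A)\mathbf z=-2t-\mu t^2 .
$$

For each fixed $\mu$ this is negative when $t$ is small, so no pair $(2,\mu)$ is feasible for (7).

## 5 Conclusions

For a CFQP over a nonempty polytope in standard form, with a denominator positive on it, the exact completely positive formulation follows from weak duality and one limit. Above the optimal dual value, each failed certificate of strict copositivity supplies a unit vector. When the penalty grows fast enough, every limit point of these vectors encodes a global minimizer whose value equals the dual bound. This gives primal attainability, exactness, strict dual feasibility and a zero duality gap at once. Dual attainability cannot be added under these assumptions.
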